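\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\sc Two Targets, One Bias:\\ A Short Proof of the Partition Count for Public Communication in Complete Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhowmik, Ghosh, Kundu, and Saha (2026) determine the largest number of intervals into which a player can partition her type space when simultaneous public cheap talk precedes a quadratic coordination game. Their theorem assumes a complete network, unit coordination weights, pure strategies, and a state equal to the sum of independent uniform types. We give a short, self-contained proof. Once actions are measured from the public estimate of the state, a sender must balance two targets, and her report moves only one of them. Her loss is therefore a single square, that of a Crawford--Sobel sender with a constant bias, and the count follows by summing an arithmetic progression. The argument also covers any network without isolated players and any positive coordination weights, provided that every player hears every message.
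\end{abstract}

\section{Introduction}\label{sec:intro}

An announcement made to a whole team can move its members without moving them apart. Suppose that several engineers each report how long their own part of a project will take, and then each commits to a delivery date. If one of them adds a week to her estimate and is believed, all her colleagues postpone by a week. By postponing too, she stays exactly as well coordinated with them as before. This paper uses that observation to simplify the analysis of public communication in networks.

The question of how much can credibly be said goes back to Crawford and Sobel (1982). In their uniform-quadratic example, a sender with bias $\delta$ can use $R$ intervals exactly when $2|\delta|R(R-1)<1$. Alonso, Dessein, and Matouschek (2008) study interval communication between two managers who must coordinate. Hagenbach and Koessler (2010) consider many coordinating players and an additive state, and relate truth-telling to the gap between a sender's bias and the average bias of her audience. Bhowmik, Ghosh, Kundu, and Saha (2026), henceforth BGKS, place such players on a given network and let their types be continuous. Their main theorem on communication, Theorem 5.1, gives the maximum number of intervals for a complete network with public messages, independent uniform types, and unit coordination weights. This is the theorem we reprove. We know of no earlier proof other than theirs.

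BGKS first find the continuation actions. At each cutoff, they then compute the actions of all players under the two adjacent reports, expand a sum of $n$ differences of squares, and reduce it through identities among the biases. Finally, they solve a second-order recurrence for the cutoffs and separate three cases according to a sign.

Our proof replaces the comparison of reports by a change of variables. We measure actions from the public estimate of the state. In these coordinates a player's report has no effect on anyone else's action, and shifts only her own bliss point. She compromises between this point and a fixed coordination target, so her loss is, up to a constant, proportional to the squared distance between the two. We need no pairwise comparison of payoffs, no formula for the cutoffs, and no contraction argument. The square ranks all reports at once, so it also verifies equilibrium directly, where BGKS check adjacent indifference and refer to Crawford and Sobel for existence. Completeness of the network serves only to evaluate one constant per player.

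Several ingredients are borrowed. The formula for continuation actions, and its derivation by averaging the first-order conditions, are due to BGKS. The count of intervals is that of Crawford and Sobel, and we include its proof. Reductions to a single sender and receiver also have precedents. Goltsman and Pavlov (2011) replace a public audience by a receiver with the average bias. Munif et al.\ (2026) complete a square to split a broadcast game on a network into scalar cheap-talk games, in a model where optimal actions do not depend on the actions of others. Dai and Merotto (2026) evaluate reports in linear-quadratic games after optimising the sender's own action. The appendix of BGKS itself rewrites a leaf's payoff in the three-player star as a square, after deriving her cutoff equation. What we add is the recentring, which produces the square at the outset.

Section \ref{sec:model} sets out the game, and Section \ref{sec:eq} solves its action stage. Section \ref{sec:messages} proves the theorem and extends it to other networks. Section \ref{sec:conclusion} comments on the scope of the argument.

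\section{The Model}\label{sec:model}

The players are $N=\{1,\ldots,n\}$, with $n\geq2$. Player $i$ has a commonly known bias $b_i\in\mathbb R$ and a private type $k_i$. Types are independent and uniform on $[0,1]$, and the state is $\theta=\sum_{j\in N}k_j$.

\subsection{Communication Game}

Knowing only her own type, each player $i$ selects a costless message $m_i$ from an infinite Borel set $M_i\subseteq[0,1]$. These choices are simultaneous. The profile ${\bf m}=(m_1,\ldots,m_n)$ is then shown to everyone.

\subsection{Coordination Game}

The players next choose actions $a_i\in\mathbb R$ simultaneously. The network is complete and coordination weights equal one, so player $i$ receives
\begin{equation}\label{eq:utility}
u_i=-(a_i-\theta-b_i)^2-\sum_{j\neq i}(a_i-a_j)^2.
\end{equation}
We call $-u_i$ her loss.

\section{Equilibrium}\label{sec:eq}

A pure strategy of player $i$ consists of measurable rules $m_i=\beta_i(k_i)$ and $a_i=\tau_i(k_i,{\bf m})$. As in BGKS, expected losses are assumed finite and induced actions square-integrable. We use their notion of perfect Bayesian equilibrium.

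\begin{definition}\label{def:eq}
An \emph{equilibrium} is a profile of pure strategies, together with beliefs, that has the following properties.
\begin{enumerate}
\item[(i)] Every type of every player sends a message that minimises her expected loss.
\item[(ii)] At every history $(k_i,{\bf m})$, player $i$'s action minimises her expected loss under her belief about ${\bf k}_{-i}$.
\item[(iii)] Whatever her own type and message, this belief is the conditional distribution of ${\bf k}_{-i}$ given ${\bf m}_{-i}$, for almost every ${\bf m}_{-i}$ generated by $\beta_{-i}$. Elsewhere it is unrestricted.
\end{enumerate}
\end{definition}

Player $i$ \emph{uses $R$ intervals} if there are cutoffs $0=p_0<\cdots<p_R=1$ and $R$ distinct messages such that the types in $(p_{r-1},p_r)$ send the $r$-th message. Let $N_i^{\max}$ be the supremum of those $R$ for which she uses $R$ intervals in some equilibrium.

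\subsection{Characterisation of Equilibrium Actions}

Fix any message rules. Each message $m_j$ induces a posterior on $k_j$, whose mean we denote by $q_j$. Since $m_j$ depends on $k_j$ alone, the distribution of types given ${\bf m}$ is the product of these posteriors. We recentre types and actions by setting
\[
e_j:=k_j-q_j,\qquad x_j:=a_j-\sum_{\ell\in N}q_\ell .
\]
Then $a_i-\theta=x_i-\sum_{j\in N}e_j$ and $a_i-a_j=x_i-x_j$. Given ${\bf m}$, both $e_j$ and $x_j$ are functions of $k_j$, with means $0$ and $y_j:=\mathbb E[x_j\mid{\bf m}]$. Under the product belief, the expected loss of player $i$ at $(k_i,{\bf m})$ is therefore
\begin{equation}\label{eq:loss}
(x_i-e_i-b_i)^2+\sum_{j\neq i}(x_i-y_j)^2
+\sum_{j\neq i}\bigl[\operatorname{Var}(e_j\mid{\bf m})+\operatorname{Var}(x_j\mid{\bf m})\bigr].
\end{equation}
This holds whether or not $m_i$ is the message prescribed for her type.

\begin{lemma}\label{lem:actions}
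Let $B_i:=\bigl(b_i+\sum_{j\in N}b_j\bigr)/(n+1)$. In every equilibrium, almost surely,
\begin{equation}\label{eq:rule}
x_i=B_i+\frac{e_i}{n}\qquad\text{for all }i\in N.
\end{equation}
Conversely, if the others follow this rule, then it is optimal for every type of player $i$ under the product belief.
\end{lemma}

\begin{proof}
The unique minimiser of \eqref{eq:loss} is given by
\begin{equation}\label{eq:foc}
nx_i=e_i+b_i+\sum_{j\neq i}y_j .
\end{equation}
In equilibrium this holds almost surely, and averaging it given ${\bf m}$ yields $(n+1)y_i=b_i+\sum_{j\in N}y_j$. Adding these equations gives $\sum_jy_j=\sum_jb_j$, so their unique solution is $y=B$. When $y_j=B_j$ for $j\neq i$, condition \eqref{eq:foc} is player $i$'s rule in \eqref{eq:rule}. This proves both claims.
\end{proof}

\section{Characterisation of Equilibrium Messages}\label{sec:messages}

\subsection{Partition Equilibria on the Complete Network}

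Let $\bar b_{-i}$ and $\bar B_{-i}$ be the averages of $b_j$ and $B_j$ over $j\neq i$, so that $\bar B_{-i}=(b_i+n\bar b_{-i})/(n+1)$. The \emph{effective bias} of player $i$ is
\begin{equation}\label{eq:delta}
\delta_i:=b_i-\bar B_{-i}=\frac{n}{(n-1)(n+1)}\sum_{j\neq i}(b_i-b_j).
\end{equation}

\begin{theorem}[BGKS, Theorem 5.1]\label{thm:main}
Let $n\geq2$ players on a complete network have independent uniform types and unit coordination weights, and let them send simultaneous public messages, as in Section \ref{sec:model}. If $\sum_{j\neq i}(b_i-b_j)=0$, then $N_i^{\max}=\infty$. Otherwise,
\[
N_i^{\max}=
\left\lceil\frac12+\frac12
\sqrt{1+\frac{2(n-1)(n+1)}{n\bigl|\sum_{j\neq i}(b_i-b_j)\bigr|}}
\,\right\rceil-1 .
\]
In particular, $N_i^{\max}\to\infty$ for every $i$ as all biases tend to a common value $b\in\mathbb R$.
\end{theorem}

\begin{proof}
\textit{Ranking of reports.}
Consider any message of player $i$ after which the others follow \eqref{eq:rule}. In \eqref{eq:loss}, the variances then depend on ${\bf m}_{-i}$ alone, which she cannot influence, and $y_j=B_j$. Up to terms beyond her control, her loss is
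\[
\bigl(x_i-(e_i+b_i)\bigr)^2+(n-1)\bigl(x_i-\bar B_{-i}\bigr)^2 .
\]
She thus faces two targets, $e_i+b_i$ and $\bar B_{-i}$, whose difference is $k_i+\delta_i-q_i$. For $w>0$, the minimum over $x$ of $(x-s)^2+w(x-t)^2$ is $\frac{w}{1+w}(s-t)^2$. Acting optimally therefore leaves her with
\begin{equation}\label{eq:square}
\frac{n-1}{n}\,(k_i+\delta_i-q_i)^2 .
\end{equation}
Among such messages, she prefers those whose mean is nearest to $k_i+\delta_i$.

\medskip\noindent
\textit{Interval lengths.}
Take a partition with lengths $h_1,\ldots,h_R>0$ and midpoints $z_1<\cdots<z_R$. The midpoints are the posterior means. Call the partition \emph{admissible} for $i$ if $z_r$ is a midpoint nearest to $k_i+\delta_i$ whenever $k_i\in(p_{r-1},p_r)$. The nearest midpoint changes from $z_r$ to $z_{r+1}$ at
\[
\frac{z_r+z_{r+1}}2=p_r+\frac{h_{r+1}-h_r}{4},
\]
so admissibility is equivalent to $h_{r+1}-h_r=4\delta_i$ for all $r<R$. Such a progression, with smallest term $h$, sums to $Rh+2|\delta_i|R(R-1)$. The sum must be $1$, with $h>0$. Hence an admissible partition with $R$ intervals exists if and only if
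\begin{equation}\label{eq:count}
2|\delta_i|R(R-1)<1 .
\end{equation}

\medskip\noindent
\textit{Necessity.}
Suppose that $i$ uses $R$ intervals in an equilibrium, whatever the message rules of the others. Each interval message has positive probability, and the others' actions depend on $k_i$ only through her message. By Lemma \ref{lem:actions}, they follow \eqref{eq:rule} after each of these messages, for almost every ${\bf k}_{-i}$. Thus \eqref{eq:square} applies, and her partition is admissible.

\medskip\noindent
\textit{Sufficiency.}
Give each player any partition that is admissible for her; a single interval always is. Assign each cutoff type to an adjacent interval, and attach the posterior of the first interval to every unused message. At all histories, let beliefs be the product of the posteriors and let actions follow \eqref{eq:rule}. These beliefs obey Bayes' rule, and actions are optimal by Lemma \ref{lem:actions}. Every available message has one of the midpoints as its mean, so messages are optimal by \eqref{eq:square} and admissibility, which extends to cutoff types by continuity. We have constructed an equilibrium.

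\medskip\noindent
\textit{The maximum.}
It follows that $i$ can use $R$ intervals exactly when \eqref{eq:count} holds. If $\delta_i=0$, every $R$ qualifies. Otherwise \eqref{eq:count} reads $R<\frac12+\frac12\sqrt{1+2/|\delta_i|}$, and \eqref{eq:delta} gives the formula. As the biases tend to a common value, $\delta_i\to0$, so each fixed $R$ eventually qualifies.
\end{proof}

The next two remarks are not needed for the theorem.

\begin{remark}
When $\delta_i\neq0$, nothing is lost by considering only finite interval partitions. The reason is that of Crawford and Sobel (1982, Lemma 1). Take any equilibrium. After discarding a null set of $i$'s messages, \eqref{eq:square} applies to all the rest by Fubini's theorem, and each has its mean in the closed convex hull of the types that send it. If $q<q'$ are two such means, the types inducing $q$ satisfy $k_i+\delta_i\leq(q+q')/2$, and those inducing $q'$ satisfy the reverse inequality. Hence $q+\delta_i\leq(q+q')/2\leq q'+\delta_i$, that is, $q'-q\geq2|\delta_i|$. There are thus finitely many means, and each type selects one nearest to $k_i+\delta_i$. Merging messages with equal means gives an admissible partition, up to a null set.
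\end{remark}

\begin{remark}
The other theorem of BGKS, Theorem 4.4, describes continuation actions under private messages. Its proof is the standard contraction argument, on which we claim no improvement. With payoffs \eqref{eq:general} below and $E_i$ denoting player $i$'s conditional expectation, the best-response conditions are $a=v+\mathcal Ga$, where
\[
v_i=\frac{E_i\theta+b_i}{1+\sigma_in_i},\qquad
(\mathcal Ga)_i=\frac{\sigma_i}{1+\sigma_in_i}\sum_{j\in N_i}E_ia_j .
\]
Since $E_i$ does not increase $L^2$ norms, $\|\mathcal G\|\leq\max_i\sigma_in_i/(1+\sigma_in_i)<1$ for the norm $\max_i\|a_i\|_2$. The unique square-integrable solution is therefore $a=(I-\mathcal G)^{-1}v$, which is their centrality formula.
\end{remark}

\subsection{Partition Equilibria on Other Networks}

Now let player $i$ have a set of neighbours $N_i\subseteq N\setminus\{i\}$, of size $n_i$, and a coordination weight $\sigma_i>0$. Replace \eqref{eq:utility} by
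\begin{equation}\label{eq:general}
u_i=-(a_i-\theta-b_i)^2-\sigma_i\sum_{j\in N_i}(a_i-a_j)^2 .
\end{equation}
Redefine $B$ as the solution of
\begin{equation}\label{eq:B}
(1+\sigma_in_i)B_i=b_i+\sigma_i\sum_{j\in N_i}B_j,\qquad i\in N,
\end{equation}
which exists and is unique because the system is strictly diagonally dominant.

\begin{proposition}\label{prop:general}
Suppose that payoffs are given by \eqref{eq:general}, no player is isolated, types are independent and uniform on $[0,1]$, and all players observe all messages. Put
\[
\delta_i:=b_i-\frac1{n_i}\sum_{j\in N_i}B_j .
\]
There is an equilibrium in which each player $i$ uses $R_i$ intervals if and only if $2|\delta_i|R_i(R_i-1)<1$ for every $i$.
\end{proposition}

\begin{proof}
In \eqref{eq:loss}, the terms $(x_i-y_j)^2$ and $\operatorname{Var}(x_j\mid{\bf m})$ are now summed over $N_i$ and weighted by $\sigma_i$. Condition \eqref{eq:foc} becomes
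\[
(1+\sigma_in_i)x_i=e_i+b_i+\sigma_i\sum_{j\in N_i}y_j .
\]
Averaging shows that $y$ solves \eqref{eq:B}, so Lemma \ref{lem:actions} holds with $x_i=B_i+e_i/(1+\sigma_in_i)$. The sender's targets are now $e_i+b_i$ and $\frac1{n_i}\sum_{j\in N_i}B_j$, with weights $1$ and $\sigma_in_i$. Hence \eqref{eq:square} holds with the positive factor $\sigma_in_i/(1+\sigma_in_i)$ in place of $(n-1)/n$. The steps on interval lengths, necessity, and sufficiency apply unchanged.
\end{proof}

\begin{remark}
If all biases equal $b$, then $B_i=b$ and $\delta_i=0$ for every $i$. Under the assumptions of Proposition \ref{prop:general}, arbitrarily fine partitions are then equilibria on every network, including the star. The type-dependent distortion that BGKS find for the leaves of a star thus disappears once the leaves hear each other.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

With independent types, an additive state, and quadratic losses, a public report moves all other players by the same amount. Removing this common movement leaves each sender with a Crawford--Sobel problem, in which the network determines only her effective bias. The uniform distribution is needed only for the partitions themselves. The argument does rely on messages being public: a report heard by only some players can move them by different amounts, and the recentring no longer removes its effect.

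\end{document}
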